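\documentclass[11pt]{article}

\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\tp}{tp}
\newcommand{\At}{\mathit{At}}
\newcommand{\ev}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\LP}{\underline{\Phi}}
\newcommand{\bA}{\mathbf{A}}

\begin{document}
\pagestyle{headings}

\title{\textbf{A qualitative characterisation of imprecise probabilities among information algebras}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coherent lower previsions are known to form an atomistic information algebra containing the algebra of sets. In this paper we prove a converse. We consider complete atomistic information algebras, with finite supports and infinitely many binary variables, that contain the set algebra and allow defined variables to be eliminated. We impose four conditions: inconsistency is finitary, a whole is more plausible than a proper part, atoms on single binary variables are comparable, and an atom is determined by what it says about each event. None of them mentions numbers, mixtures or any form of additivity. The algebras satisfying them are exactly the algebra of coherent lower previsions, the algebra of closed sets of linear previsions and, for each $q\geq1$, the algebra of closed sets of probabilities whose values are multiples of $1/q$. Only the first is not distributive. None of the four conditions can be omitted.
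\end{abstract}

\tableofcontents

\section{Introduction and Overview}

\citet{CKZ22} showed that coherent lower previsions \citep{walley91} form an information algebra in the sense of \citet{kohlas03}. This algebra is complete and atomistic, its atoms are the linear previsions, and it contains classical logic in the form of a set algebra \citep[see also][]{KCZ21}. One aim of their work was to tell the properties that imprecise probabilities owe to this algebraic structure from those that are peculiar to them. This leaves the converse question open: what must be added to the structure in order to obtain imprecise probabilities, and nothing else? Here we answer it. Four qualitative conditions suffice to recover the real numbers, the additivity of probability and, up to an explicit list of alternatives, the whole algebra of coherent lower previsions.

The elements of an information algebra are pieces of information about groups of variables. They can be combined, and the part concerning a given group can be extracted. An atom is a consistent piece of information about a group of variables that cannot be strengthened. Throughout the paper we consider complete atomistic algebras that contain the set algebra, and in which a variable defined from other variables carries no information of its own. We call them \emph{information algebras over logic} (Section~\ref{sec:logic}). The variables may have arbitrary domains, but infinitely many of them must be binary, and each piece of information concerns finitely many variables.

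Such an algebra has its own notion of plausibility. Call an atom on one binary variable a \emph{degree}. Every atom assigns a degree to every event: define a new variable to be the indicator of the event, and extract to that variable. Say that one degree lies below another if they can be the degrees of two events $A\subseteq B$. In these terms, the four conditions read as follows.
\begin{description}
\item[A1] An inconsistent family has a finite inconsistent subfamily.
\item[A2] If $A\subseteq B$ have the same degree under an atom, then the atom excludes $B\setminus A$.
\item[A3] Any two degrees are comparable.
\item[A4] An atom is determined by the degrees it assigns to events.
\end{description}
Our main result, Theorem~\ref{th:main}, lists all information algebras over logic that satisfy A1--A4. They are the algebra of coherent lower previsions, the algebra of all closed sets of linear previsions, and one discrete algebra for each $q\geq1$, whose atoms describe an urn with $q$ balls. The case $q=1$ is logic itself. Coherent lower previsions are the only member of the list that is not distributive. If only A1--A3 hold, the algebra still contains a member of the list, and it contains the coherent lower previsions as soon as it has infinitely many degrees. So no bets, utilities or mixtures are needed to arrive at this theory. Whether sets of probabilities should be convex, a debated matter \citep{SSK10}, is the only choice that A1--A4 leave open when there are infinitely many degrees.

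Qualitative derivations of probability have a long history, but they usually assume something about the way the plausibility of a compound event depends on its parts. \citet{cox46} postulates a function that computes the plausibility of a conjunction, and \citet{AS01} keep functions of this kind in their derivation of sets of probabilities. \citet{finetti37} and \citet{savage54} require that a comparison of two events be unaffected by adding a disjoint event to both. \citet{hardy02} derives this from a similar requirement on relative complements, and \citet{surace26} obtains additive representations of single valuations from yet other structural principles. Closest to our assumptions is \citet{vanhorn17}, who has no decomposition axiom and uses counterparts of A2 and of our rule for defined variables. His states of information, however, are propositional formulas, and their symmetries yield the classical ratio of favourable to possible cases. Our atoms are abstract and no symmetry of them is assumed. Example~\ref{ex:capacity} shows that A2--A4 are compatible with a calculus that no rescaling makes additive.

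Additivity has a different source here. In an information algebra, two atoms that agree on their common variables can be glued together. In Section~\ref{sec:add} we use this to build a highly symmetric state of information, a Fra\"{\i}ss\'e limit. Conditions A1 and A2 equip it with a uniformly exhaustive submeasure. The theorem of \citet{KR83} turns the submeasure into a measure, and a fixed point theorem makes the measure invariant, so that it depends on degrees only. The last step is a familiar one in the theory of invariant measures \citep{HI69,vladimirov02}. The argument does not need A3 or A4. Under A1, and provided the degrees form a Hausdorff space, it shows that A2 holds if and only if the degrees can be turned into additive probabilities, with any prescribed non-null degree receiving a positive value (Theorem~\ref{th:add}).

The algebras of the list are constructed in Section~\ref{sec:models}, and degrees are introduced in Section~\ref{sec:types}. After the additivity theorem, Section~\ref{sec:atoms} relates atoms to linear previsions and Section~\ref{sec:class} completes the classification. Section~\ref{sec:indep} shows that each of the four conditions is needed.

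\section{Information Algebras over Logic}\label{sec:logic}

Consider variables $X_i$, $i\in I$, with non-empty domains $\Omega_i$ of any cardinality. We assume that $\NN=\{1,2,\ldots\}\subseteq I$ and that $\Omega_j=\{0,1\}$ for $j\in\NN$. By a \emph{binary variable} we always mean one with index in $\NN$. The letters $S$ and $T$ denote finite subsets of $I$. Let $\Omega\coloneqq\prod_{i\in I}\Omega_i$ and $\Omega_S\coloneqq\prod_{i\in S}\Omega_i$. The cylindrification of $A\subseteq\Omega$ is
\[
\sigma_S(A)\coloneqq\{\omega\in\Omega:\omega|S=\omega'|S\text{ for some }\omega'\in A\}.
\]
Let $\ev_S$ be the Boolean algebra of sets with $\sigma_S(A)=A$, and let $\ev\coloneqq\bigcup_S\ev_S$. The members of $\ev$ are called \emph{events}. We identify events with their indicators. Thus a binary variable $X_j$ is also the event $\{\omega:\omega_j=1\}$, and expressions such as $X_j=A$ and $X_i\leq X_j$ denote events.

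\begin{definition}[\textbf{Information algebra}]
A (domain-free) \emph{information algebra} is a commutative semigroup $(\Psi,\cdot)$ with a null element $0$ and a unit $1\neq0$, together with operators $\epsilon_S:\Psi\to\Psi$, such that for all $\phi,\psi\in\Psi$ and all $S,T$:
\begin{description}
\item[E1] $\epsilon_S(0)=0$,
\item[E2] $\epsilon_S(\phi)\cdot\phi=\phi$,
\item[E3] $\epsilon_S(\epsilon_S(\phi)\cdot\psi)=\epsilon_S(\phi)\cdot\epsilon_S(\psi)$,
\item[E4] $\epsilon_S\circ\epsilon_T=\epsilon_{S\cap T}$,
\item[E5] $\phi$ has a finite \emph{support}, that is, a set $S'$ with $\epsilon_{S'}(\phi)=\phi$.
\end{description}
\end{definition}

Combination is idempotent by E2 and E5. It is the join for the \emph{information order}, in which $\phi\leq\psi$ means $\phi\cdot\psi=\psi$. The greatest element $0$ stands for inconsistency, and extraction is monotone \citep{kohlas03}. The set $\Psi_S$ of elements with support $S$ is closed under combination and grows with $S$. The maximal elements of $\Psi_S\setminus\{0\}$ are the \emph{atoms relative to $S$}. They form the set $\At_S$, and for $\phi\in\Psi_S$ we put $\At_S(\phi)\coloneqq\{M\in\At_S:\phi\leq M\}$. In subscripts we write $j$ for $\{j\}$.

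\begin{definition}[\textbf{Information algebra over logic}]
An \emph{information algebra over logic} is an information algebra $\Psi$ with a map $A\mapsto[A]$ from $\ev$ to $\Psi$ such that:
\begin{description}
\item[L1] $\Psi_\emptyset=\{0,1\}$, every $\Psi_S$ is a complete lattice, and $\phi=\inf\At_S(\phi)$ for all $\phi\in\Psi_S$ [Atomisticity],
\item[L2] $[\emptyset]=0$, $[\Omega]=1$, $[A\cap B]=[A]\cdot[B]$ and $\epsilon_S([A])=[\sigma_S(A)]$ [Set Algebra],
\item[L3] if $A\in\ev_S$, $j\in\NN\setminus S$ and $[X_j=A]\leq\phi\in\Psi_{S\cup\{j\}}$, then $\phi=\epsilon_S(\phi)\cdot[X_j=A]$ [Defined Variables].
\end{description}
Embeddings and isomorphisms are required to preserve combination, extraction and all the elements $[A]$.
\end{definition}

The element $[A]$ is the information that $A$ is true. L3 says that, once $X_j$ is known to abbreviate $A$, everything can be said without $X_j$. It is a form of the substitution law of cylindric algebras \citep{HMT71}. We now state the four conditions in the language of the algebra.

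\begin{definition}[\textbf{The four conditions}]
In A2 and A3, let $i\neq j$ range over $\NN$, $M$ over $\At_i$ and $N$ over $\At_j$.
\begin{description}
\item[A1] If a family in $\Psi_S$ has supremum $0$, then so does a finite subfamily [Compactness].
\item[A2] If $M\cdot N\cdot[X_i=X_j]\neq0$, then $M\cdot N\cdot[X_i\leq X_j]=M\cdot N\cdot[X_i=X_j]$ [Whole and Part].
\item[A3] $M\cdot N\cdot[X_i\leq X_j]\neq0$ or $M\cdot N\cdot[X_j\leq X_i]\neq0$ [Comparability].
\item[A4] If $L,L'\in\At_S$, $j\in\NN\setminus S$ and $\epsilon_j(L\cdot[X_j=A])=\epsilon_j(L'\cdot[X_j=A])$ for all $A\in\ev_S$, then $L=L'$ [Extensionality].
\end{description}
\end{definition}

From now on $\Psi$ is an information algebra over logic. The conditions A1--A4 are assumed only where this is stated. The following properties of atoms are standard \citep{kohlas03,CKZ22}.

\begin{lemma}\label{le:atoms}
\leavevmode
\begin{enumerate}
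\item Two atoms relative to $S$ that lie below a common element other than $0$ are equal.
\item If $S\subseteq T$ and $L\in\At_T$, then $\epsilon_S(L)\in\At_S$. An element of $\Psi_S$ lies below $L$ if and only if it lies below $\epsilon_S(L)$.
\item If $S\subseteq T$ and $\phi\in\Psi_T$, then $\At_S(\epsilon_S(\phi))=\{\epsilon_S(L):L\in\At_T(\phi)\}$.
\item If $M\in\At_S$, $N\in\At_T$ and $\epsilon_{S\cap T}(M)=\epsilon_{S\cap T}(N)$, then some $L\in\At_{S\cup T}$ lies above both.
\end{enumerate}
\end{lemma}

\begin{proof}
\leavevmode
\begin{enumerate}
\item Their combination belongs to $\Psi_S\setminus\{0\}$, so it equals each of them.
\item The second claim follows from E2 and monotonicity. By E2, $\epsilon_S(L)\neq0$. If $\epsilon_S(L)\leq\psi\in\Psi_S\setminus\{0\}$, then $\epsilon_S(\psi\cdot L)=\psi$, so $\psi\cdot L\neq0$. Hence $\psi\leq L$ and $\psi\leq\epsilon_S(L)$.
\item If $M\in\At_S(\epsilon_S(\phi))$, then $\epsilon_S(M\cdot\phi)=M$. So there is an $L\in\At_T(M\cdot\phi)$, and $\epsilon_S(L)=M$. The other inclusion follows from item 2.
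\item We have $\epsilon_S(M\cdot N)=M\cdot\epsilon_{S\cap T}(N)=M$, so $M\cdot N\neq0$.\qedhere
\end{enumerate}
\end{proof}

The subsets $\At_S(\phi)$ of $\At_S$ will be called \emph{expressible}. They include the singletons and, by L1, they are closed under arbitrary intersections. We give $\At_S$ the coarsest topology in which they are closed. Under A1 this topology is compact, by Alexander's subbase theorem. We do not include the Hausdorff property in the word `compact'.

\section{Algebras of Sets of Probabilities}\label{sec:models}

Let $H$ be either $[0,1]$ or one of the sets $H_q\coloneqq\{0,1/q,\ldots,1\}$, $q\geq1$. Let $\PP^H$ and $\PP^H_S$ be the sets of finitely additive probabilities with values in $H$, on $\ev$ and on $\ev_S$ respectively. Under pointwise convergence they are compact Hausdorff spaces. We write $P|_S$ for the restriction of $P$ to $\ev_S$, and $K|_S\coloneqq\{P|_S:P\in K\}$.

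\begin{lemma}\label{le:glue}
If $P\in\PP^H_S$ and $Q\in\PP^H_T$ agree on $\ev_{S\cap T}$, then they have a common extension in $\PP^H$.
\end{lemma}

\begin{proof}
By compactness it suffices to match $P$ on a finite partition $(A_k)$ in $\ev_S$ and $Q$ on a finite partition $(B_l)$ in $\ev_T$. Let $C$ be a cell of the partition generated by the events $\sigma_{S\cap T}(A_k)$. Suppose that $A_k$ and $B_l$ both meet $C$, and take $\omega\in B_l\cap C$. Since $C\subseteq\sigma_{S\cap T}(A_k)$, changing the coordinates of $\omega$ in $S\setminus T$ gives a point of $A_k\cap B_l\cap C$. For these $k$ and $l$, the numbers $P(A_k\cap C)$ and the numbers $Q(B_l\cap C)$ have the same sum. So they are the row and column sums of a matrix with entries in $H$, obtained by filling in the entries one by one with the largest value still possible. Put entry $(k,l)$ as a mass on a point of $A_k\cap B_l\cap C$, and do this for every $C$.
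\end{proof}

On subsets of $\PP^H$ we define the following operations and constants.
\begin{enumerate}
\item Combination: $K_1\cdot K_2\coloneqq K_1\cap K_2$.
\item Extraction: $\epsilon_S(K)\coloneqq\{P\in\PP^H:P|_S\in K|_S\}$.
\item Events: $[A]\coloneqq\{P\in\PP^H:P(A)=1\}$.
\end{enumerate}
Let $\Theta(H)$ consist of the closed sets that have a finite support. By Lemma~\ref{le:glue}, those with support $S$ correspond to the closed subsets of $\PP^H_S$. We put
\[
\Theta_q\coloneqq\Theta(H_q),\qquad\Theta\coloneqq\Theta([0,1]),\qquad\LP\coloneqq\{K\in\Theta:K\text{ convex}\}.
\]

A finitely additive probability on $\ev_S$ is the same thing as a linear prevision on the gambles (bounded real functions) on $\Omega_S$. Non-empty closed convex sets of linear previsions correspond to coherent lower previsions by taking lower envelopes \citep[Theorem~3.6.1]{walley91}. Under this correspondence the operations above are the combination and extraction of \citet[Sections~7 and~8]{CKZ22}. So $\LP$ is their \emph{algebra of coherent lower previsions}, restricted to the elements with finite support. An atom of $\Theta_q$ describes a draw from an urn with $q$ balls. If all domains are finite, $\Theta_1$ is the set algebra $\ev$.

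\begin{theorem}\label{th:models}
$\LP$, $\Theta$ and all the $\Theta_q$ are information algebras over logic and satisfy A1--A4.
\end{theorem}

\begin{proof}
The operations preserve closedness and convexity. E1--E3 hold because $\epsilon_S$ is saturation under an equivalence relation, E4 follows from Lemma~\ref{le:glue}, and E5 holds by definition. The atoms relative to $S$ are the sets $\{P:P|_S=Q\}$ with $Q\in\PP^H_S$, and suprema are intersections. This gives L1 and A1.

In L2 only the inclusion $[\sigma_S(A)]\subseteq\epsilon_S([A])$ needs an argument. Choose a map $s:\Omega\to\Omega$ that depends only on $\omega|S$, leaves $\omega|S$ unchanged, and sends $\sigma_S(A)$ into $A$. If $P(\sigma_S(A))=1$, then $P\circ s^{-1}$ belongs to $[A]$ and agrees with $P$ on $\ev_S$. For L3, note that on the event $X_j=A$ every member of $\ev_{S\cup\{j\}}$ coincides with a member of $\ev_S$. So if this event has probability one, $P|_S$ determines $P|_{S\cup\{j\}}$.

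Atoms relative to $i$ and $j$ prescribe values $P(X_i)=a$ and $P(X_j)=b$. The hypothesis of A2 gives $a=b$, and then $P(X_i\leq X_j)=1$ implies $P(X_i=X_j)=1$. For A3, if $a\leq b$, put the masses $a$, $b-a$ and $1-b$ on $(1,1)$, $(0,1)$ and $(0,0)$. Finally, if $L$ is the atom given by $Q$, then $\epsilon_j(L\cdot[X_j=A])=\{P:P(X_j)=Q(A)\}$, which proves A4.
\end{proof}

The rest of the paper shows that there are no other such algebras.

\section{Types and Degrees}\label{sec:types}

We first need an abstract counterpart of the joint distribution of several events. The letters $J,J'$ denote tuples of distinct indices in $\NN$, and also the sets of their entries. A tuple is \emph{fresh} for $S$ if it is disjoint from $S$.

Let $M\in\At_S$, let $\bA=(A_1,\ldots,A_n)$ be events in $\ev_S$, and let $J$ be a fresh $n$-tuple. Then $M\cdot[X_J=\bA]$ is an atom relative to $S\cup J$. Indeed, its extraction to $S$ is $M$ by L2, so some $L\in\At_{S\cup J}$ lies above it. We have $\epsilon_S(L)=M$, and $n$ applications of L3 give $L=M\cdot[X_J=\bA]$. We call
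\[
c_J(M,\bA)\coloneqq\epsilon_J(M\cdot[X_J=\bA])\in\At_J
\]
the \emph{copy} of $(M,\bA)$ on $J$.

A map $\beta:\{0,1\}^n\to\{0,1\}^k$ turns $\bA$ into a $k$-tuple of events $\beta(\bA)$. If $J'$ is a $k$-tuple fresh for $S\cup J$, then
\begin{equation}\label{eq:copy}
c_{J'}\bigl(c_J(M,\bA),\beta(X_J)\bigr)=c_{J'}\bigl(M,\beta(\bA)\bigr).
\end{equation}
This follows from item 1 of Lemma~\ref{le:atoms}, because both sides lie below the atom
\[
M\cdot[X_J=\bA]\cdot[X_{J'}=\beta(X_J)]=M\cdot[X_J=\bA]\cdot[X_{J'}=\beta(\bA)].
\]

Call two pairs $(M,\bA)$ and $(M',\bA')$, relative to sets $S$ and $S'$, \emph{equivalent} if they have the same copy on some $J$ fresh for $S\cup S'$. By Eq.~\eqref{eq:copy}, with $\beta$ the identity, they then have the same copy on every fresh tuple disjoint from $J$. Repeating this step, they have the same copy on every fresh tuple. Hence this is an equivalence relation.

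\begin{definition}[\textbf{Types and degrees}]
The equivalence class of $(M,\bA)$ is the \emph{type} $\tp_M(\bA)$, and $n$ is its \emph{length}. Types of length one are called \emph{degrees}. Their set is denoted by $V$, and we write $\nu_M(A)$ for $\tp_M(A)$. An event $A\in\ev_S$ is \emph{null} for $M$ if $[A^c]\leq M$.
\end{definition}

By L2 the null events form an ideal. For fresh $j$ we have $\epsilon_j(M)=\epsilon_\emptyset(M)=1$, so that $c_j(M,\emptyset)=[X_j^c]$ and $c_j(M,\Omega)=[X_j]$. Therefore $\bot\coloneqq\nu_M(\emptyset)$ and $\top\coloneqq\nu_M(\Omega)$ are two different degrees, and they do not depend on $M$.

\begin{lemma}\label{le:types}
Let $M\in\At_S$ and let $\bA$ be an $n$-tuple in $\ev_S$.
\begin{enumerate}
\item If $S\subseteq T$ and $M\leq L\in\At_T$, then $\tp_L(\bA)=\tp_M(\bA)$.
\item The type $\tp_M(\beta(\bA))$ depends only on $\beta$ and $\tp_M(\bA)$.
\item For each $n$-tuple $J$, the map $N\mapsto\tp_N(X_J)$ is a bijection from $\At_J$ to the types of length $n$. If $J$ is fresh, it sends $c_J(M,\bA)$ to $\tp_M(\bA)$.
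\item Changing the entries of $\bA$ on null events does not change $\tp_M(\bA)$. An event is null if and only if its degree is $\bot$.
\item Let $t$ be a type of length $n+k$ whose first $n$ entries have type $\tp_M(\bA)$, and let $J'$ be a fresh $k$-tuple. Then there is an $L\in\At_{S\cup J'}$ above $M$ with $\tp_L(\bA,X_{J'})=t$.
\end{enumerate}
\end{lemma}

\begin{proof}
\leavevmode
\begin{enumerate}
\item For $J$ fresh for $T$, both copies lie below $L\cdot[X_J=\bA]\neq0$.
\item This follows from Eq.~\eqref{eq:copy}.
\item The second claim is Eq.~\eqref{eq:copy} with $\beta$ the identity. It gives surjectivity, since any pair can be copied first to a fresh tuple disjoint from $J$ and from there to $J$. For injectivity, let $N'$ be the copy of $(N,X_J)$ on a fresh $J'$. The atom $N\cdot[X_{J'}=X_J]$ lies above the atom $N'\cdot[X_J=X_{J'}]$. So they are equal, and $N=c_J(N',X_{J'})$ is determined by $N'$.
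\item If $\bA$ and $\bA'$ agree on an event $C$ with $[C]\leq M$, then $M\cdot[X_J=\bA]=M\cdot[X_J=\bA']$ by L2. In particular null events have degree $\bot$. Conversely, if $\nu_M(A)=\bot$, then $M\cdot[X_j=A]$ lies above $[X_j^c]$ and hence above $[A^c]$. Extraction to $S$ gives $[A^c]\leq M$.
\item Choose $J$ fresh for $S\cup J'$ and, by item 3, an $N\in\At_{J\cup J'}$ with $\tp_N(X_J,X_{J'})=t$. By items 1--3, $\epsilon_J(N)=c_J(M,\bA)$. So $N$ and $M\cdot[X_J=\bA]$ agree on their common variables, and by Lemma~\ref{le:atoms} some $L'\in\At_{S\cup J\cup J'}$ lies above both. Under $L'$, the tuples $X_J$ and $\bA$ differ on a null event. Hence $\tp_{L'}(\bA,X_{J'})=t$, and we take $L\coloneqq\epsilon_{S\cup J'}(L')$.\qedhere
\end{enumerate}
\end{proof}

For degrees $v,w$ we write $v\preceq w$ if there are an atom $M$ and events $A\subseteq B$ with $\nu_M(A)=v$ and $\nu_M(B)=w$. The conditions now take the form given in the introduction.

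\begin{lemma}\label{le:transl}
\leavevmode
\begin{enumerate}
\item A2 holds if and only if, for all atoms $M$ and events $A\subseteq B$, the equality $\nu_M(A)=\nu_M(B)$ implies that $B\setminus A$ is null.
\item A3 holds if and only if $v\preceq w$ or $w\preceq v$ for all $v,w\in V$.
\item A4 holds if and only if every $M\in\At_S$ is determined by the map $\nu_M:\ev_S\to V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M\in\At_i$ and $N\in\At_j$ correspond to the degrees $v$ and $w$. By Lemma~\ref{le:types}, the atoms relative to $\{i,j\}$ above $M\cdot N\cdot[X_i\leq X_j]$ correspond exactly to the types of pairs $A\subseteq B$ with degrees $v$ and $w$. (To obtain a nested pair from such an atom, replace $X_i$ by $X_i\cap X_j$.) This proves item 2.

Since $M\cdot[X_i=X_j]$ is an atom, the hypothesis of A2 means $N=c_j(M,X_i)$, that is, $v=w$. By L1, the conclusion of A2 means that $X_j\setminus X_i$ is null for every atom above $M\cdot N\cdot[X_i\leq X_j]$. This proves item 1. Item 3 restates A4.
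\end{proof}

We transfer the expressible sets and the topology of $\At_j$ to $V$. For $A\in\ev_S$, a fresh $j$ and $\psi\in\Psi_j$, item 3 of Lemma~\ref{le:atoms} and L3 give
\begin{equation}\label{eq:pull}
\{M\in\At_S:\psi\leq c_j(M,A)\}=\At_S\bigl(\epsilon_S(\psi\cdot[X_j=A])\bigr).
\end{equation}
For $S=\{i\}$ and $A=X_i$ this shows that the transfer does not depend on $j$. In general it shows that inverse images of expressible sets under $M\mapsto\nu_M(A)$ are expressible. In particular this map is continuous.

\section{Additivity}\label{sec:add}

Nothing so far says that the degree of a disjoint union is determined by the degrees of its parts. In this section we nevertheless produce additive probabilities.

\begin{definition}[\textbf{Probability scale}]
A map $m:V\to[0,1]$ is a \emph{probability scale} if, for every $S$ and every $M\in\At_S$, the function $m\circ\nu_M$ is a finitely additive probability on $\ev_S$.
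\end{definition}

We need two published results. A \emph{submeasure} on an algebra of sets is a monotone and subadditive function $\eta$ with values in $[0,\infty)$ and $\eta(\emptyset)=0$. It is \emph{uniformly exhaustive} if for each $\gamma>0$ there is an $n$ such that, among any $n$ pairwise disjoint sets, one has submeasure at most $\gamma$.
\begin{description}
\item[KR] If $\eta$ is a uniformly exhaustive submeasure, then there is a finite, non-negative, finitely additive measure $\mu$ equivalent to it. That is, for each $\gamma>0$ there is a $\delta>0$ such that $\mu(C)\leq\delta$ implies $\eta(C)\leq\gamma$, and $\eta(C)\leq\delta$ implies $\mu(C)\leq\gamma$ \citep{KR83}.
\item[RN] If a group of linear isometries of a Banach space leaves a non-empty weakly compact convex set invariant, then it has a common fixed point in that set \citep{RN67}.
\end{description}
Uniformity cannot be dropped from KR \citep{talagrand08}. In our setting it comes from compactness.

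\begin{lemma}\label{le:small}
Assume A1 and A2, and let $V$ be Hausdorff. For every open neighbourhood $U$ of $\bot$ there are an open neighbourhood $U'$ of $\bot$ and a number $n$ such that the following hold for every atom $M$.
\begin{enumerate}
\item If $C\subseteq A_1\cup A_2\cup A_3$ and $\nu_M(A_k)\in U'$ for $k=1,2,3$, then $\nu_M(C)\in U$.
\item Among any $n$ pairwise disjoint events, one has its degree in $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
\leavevmode
\begin{enumerate}
\item Consider the $N\in\At_{\{1,2,3,4\}}$ for which $X_4\setminus(X_1\cup X_2\cup X_3)$ is null and $\nu_N(X_4)\notin U$. They form a closed, hence compact, set. Its image under the map $N\mapsto(\nu_N(X_1),\nu_N(X_2),\nu_N(X_3))$ is compact, and therefore closed in $V^3$. The image does not contain $(\bot,\bot,\bot)$, because null events form an ideal. Choose $U'$ so that $U'\times U'\times U'$ misses it. The claim follows since, by Lemma~\ref{le:types}, every type of length four is realised by $(X_1,\ldots,X_4)$.

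\item Let $Z$ be the set of pairs $(\nu_M(A),\nu_M(C))$, for any atom $M$, such that $A\subseteq C$ and some event $B\subseteq C\setminus A$ has $\nu_M(B)\notin U$. As in item 1, $Z$ is a continuous image of a closed subset of $\At_{\{1,2,3\}}$, so it is closed in $V^2$. By item 1 of Lemma~\ref{le:transl} it misses the diagonal. Hence the compact space $V$ has an open cover $W_1,\ldots,W_n$ such that no $W_r\times W_r$ meets $Z$.

Let $B_1,\ldots,B_n$ be pairwise disjoint, and put $C_k\coloneqq B_1\cup\cdots\cup B_k$ for $k=0,\ldots,n$. There are $k<l$ such that $\nu_M(C_k)$ and $\nu_M(C_l)$ lie in the same $W_r$. This pair is not in $Z$, and $B_l\subseteq C_l\setminus C_k$. So $\nu_M(B_l)\in U$.\qedhere
\end{enumerate}
\end{proof}

The next lemma is where the gluing of atoms is used. Let $\mathcal{B}\coloneqq\bigcup_n\ev_{\{1,\ldots,n\}}$, identified with the algebra of clopen subsets of $\{0,1\}^\NN$. A permutation $g$ of $\NN$ acts on this space by permuting coordinates, so that $gX_j=X_{g(j)}$. An increasing sequence of atoms $M_n\in\At_{\{1,\ldots,n\}}$ assigns a type $\tp(\bA)$ to each tuple in $\mathcal{B}$, namely $\tp_{M_n}(\bA)$ for large $n$. We write $\nu(C)$ for the resulting degrees.

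\begin{lemma}\label{le:homog}
For every countable set $\mathcal{T}_0$ of types, there are such a sequence and a group $G$ of permutations of $\NN$ with the following properties.
\begin{enumerate}
\item Every type in $\mathcal{T}_0$ equals $\tp(X_J)$ for some $J$.
\item $\nu(gC)=\nu(C)$ for all $g\in G$ and $C\in\mathcal{B}$.
\item If $\nu(X_i)=\nu(X_j)$, then $g(i)=j$ for some $g\in G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that two types agree on an initial segment, possibly an empty one. By item 5 of Lemma~\ref{le:types} they have an \emph{amalgam}: a type of a tuple $(\bA,\mathbf{B},\mathbf{C})$, with $\bA$ the common segment, in which $(\bA,\mathbf{B})$ and $(\bA,\mathbf{C})$ have the two given types. Close $\mathcal{T}_0\cup\{\bot\}$ under reordering entries, deleting entries, and adding one amalgam for each such situation. This gives a countable set $\mathcal{T}$.

Take a language with one relation symbol for each type of positive length in $\mathcal{T}$. A type of length $n$ in $\mathcal{T}$ defines a structure on $n$ points, in which each tuple of distinct points is labelled by the type of the corresponding entries. Up to isomorphism there are countably many such structures. They have unbounded size, are closed under substructures, and have the joint embedding and amalgamation properties. By Fra\"{\i}ss\'e's theorem \citep[Theorem~7.1.2]{hodges93}, they are the finite substructures of a countably infinite structure in which every isomorphism between finite substructures extends to an automorphism.

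Take $\NN$ as the universe of this structure and let $G$ be its automorphism group. Let $M_n$ be the atom that corresponds to the label of $(1,\ldots,n)$. By items 1--3 of Lemma~\ref{le:types}, the sequence $(M_n)$ is increasing and each $J$ has the label $\tp(X_J)$. This gives properties 1 and 3. Every $C\in\mathcal{B}$ has the form $\beta(X_J)$, so property 2 follows from item 2 of Lemma~\ref{le:types}.
\end{proof}

\begin{theorem}\label{th:add}
Let $\Psi$ be an information algebra over logic that satisfies A1 and whose space of degrees is Hausdorff. The following are equivalent.
\begin{enumerate}
\item $\Psi$ satisfies A2.
\item For every degree $v\neq\bot$ there is a probability scale $m$ with $m(v)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $A\subseteq B$ have the same degree, then every probability scale vanishes at the degree of $B\setminus A$. So 2 implies 1, by Lemma~\ref{le:transl}. Now assume A2, fix $v\neq\bot$, and suppose that no probability scale is positive at $v$.

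\emph{Step 1: reduction to countably many equations.} A point $m$ of the compact space $[0,1]^V$ is a probability scale if and only if $m(\top)=1$ and
\begin{equation}\label{eq:add}
m(\nu_M(A))+m(\nu_M(B))=m(\nu_M(A\cup B))
\end{equation}
for all atoms $M$ and disjoint events $A,B$. These are closed conditions. For each $k$, finitely many of them are therefore incompatible with $m(v)\geq1/k$. So there is a countable set $\mathcal{E}$ of equations of the form~\eqref{eq:add} which, together with $m(\top)=1$, force $m(v)=0$. Let $\mathcal{T}_0$ consist of $v$, $\top$ and one type $\tp_M(A,B,A\cup B)$ for each equation in $\mathcal{E}$. Apply Lemma~\ref{le:homog} to obtain $\nu$ and $G$.

\emph{Step 2: an invariant submeasure.} Put $U_0\coloneqq V$ and $U_1\coloneqq V\setminus\{v\}$. For $k\geq1$ let $U_{k+1}\coloneqq U_k\cap U_k'$, with $U_k'$ as in Lemma~\ref{le:small}. For $C\in\mathcal{B}$ define
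\[
\rho(C)\coloneqq\inf\{2^{-k}:\nu(C)\in U_k\}.
\]
Then $\rho$ is $G$-invariant, vanishes on null events, and equals $1$ on events of degree $v$. By construction,
\begin{equation}\label{eq:three}
C\subseteq A_1\cup A_2\cup A_3\quad\Longrightarrow\quad\rho(C)\leq2\max_k\rho(A_k).
\end{equation}
Define a $G$-invariant submeasure on $\mathcal{B}$ by
\[
\eta(C)\coloneqq\inf\Bigl\{\sum_{k=1}^r\rho(A_k):r\geq0,\ A_k\in\mathcal{B},\ C\subseteq A_1\cup\cdots\cup A_r\Bigr\}.
\]
We claim that $\rho/2\leq\eta\leq\rho$. The second inequality is clear. The first follows by the chain argument of \citet{frink37}. We show by induction on $r$ that a cover of $C$ with sum $s$ satisfies $\rho(C)\leq2s$. The case $r=0$ is trivial. For $r\geq1$, let $l\leq r$ be the largest index with $\sum_{k<l}\rho(A_k)\leq s/2$. Then also $\sum_{k>l}\rho(A_k)\leq s/2$. By induction, $\rho$ is at most $s$ on $\bigcup_{k<l}A_k$ and on $\bigcup_{k>l}A_k$. Since $\rho(A_l)\leq s$ as well, Eq.~\eqref{eq:three} gives $\rho(C)\leq2s$.

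\emph{Step 3: a measure.} Since $\eta\leq\rho$, item 2 of Lemma~\ref{le:small} shows that $\eta$ is uniformly exhaustive. By KR it is equivalent to a finitely additive measure $\mu$. Choose $j_0$ with $\nu(X_{j_0})=v$. We have $\eta(gX_{j_0})\geq1/2$ for all $g\in G$, and therefore
\begin{equation}\label{eq:lower}
\inf_{g\in G}\mu(gX_{j_0})>0.
\end{equation}
So we may normalise $\mu$ to be a probability. Being defined on the clopen sets of the compact space $\{0,1\}^\NN$, it extends to a Borel probability measure.

\emph{Step 4: an invariant measure.} Let $\gamma>0$. As $\mu$ is equivalent to the invariant $\eta$, there is a $\delta>0$ such that $\mu(C)<\delta$ implies $\mu(gC)\leq\gamma$ for all $g\in G$ and all clopen $C$. The same holds for Borel sets $C$. Indeed, a Borel set of measure less than $\delta$ lies in an open set of measure less than $\delta$, and the latter is an increasing union of clopen sets. Thus the measures $\mu(g\,\cdot)$ are uniformly absolutely continuous with respect to $\mu$.

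Regard $L^1(\mu)$ as the space of signed measures absolutely continuous with respect to $\mu$. The maps $\lambda\mapsto\lambda(g\,\cdot)$ form a group of linear isometries of this space. The closed convex hull of the orbit of $\mu$ is invariant and uniformly integrable, so it is weakly compact by the Dunford--Pettis theorem. By RN it contains a $G$-invariant probability $\lambda$. We have $\lambda(X_{j_0})>0$ by Eq.~\eqref{eq:lower}. Moreover $\lambda$ vanishes on null events, since $\eta$ and hence $\mu$ do.

\emph{Step 5: the contradiction.} Put $m(\nu(X_j))\coloneqq\lambda(X_j)$ for $j\in\NN$, and let $m$ be zero on all other degrees. This is well defined by the invariance of $\lambda$ and property 3 of Lemma~\ref{le:homog}. Some $X_j$ has degree $\top$. Its complement is null, so $m(\top)=1$. The type attached to an equation in $\mathcal{E}$ is realised by some $(X_i,X_j,X_k)$. By Lemma~\ref{le:types}, the events $X_i\cap X_j$ and $X_k\mathbin{\triangle}(X_i\cup X_j)$ are then null. Hence $\lambda(X_i)+\lambda(X_j)=\lambda(X_k)$, and $m$ satisfies that equation. But $m(v)=\lambda(X_{j_0})>0$, contrary to the choice of $\mathcal{E}$.
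\end{proof}

\section{Atoms and Linear Previsions}\label{sec:atoms}

In this section $\Psi$ satisfies A1--A3. We show that the Hausdorff hypothesis of Theorem~\ref{th:add} then holds automatically, and that degrees are numbers.

\begin{lemma}\label{le:order}
\leavevmode
\begin{enumerate}
\item Let $M\in\At_S$, $B\in\ev_S$ and $v\preceq\nu_M(B)$, and let $j$ be fresh. Then there are an $L\in\At_{S\cup\{j\}}$ above $M$ and an event $A\subseteq B$ in $\ev_{S\cup\{j\}}$ with $\nu_L(A)=v$.
\item The relation $\preceq$ is a linear order on $V$, with least element $\bot$ and greatest element $\top$.
\item Closed intervals of $V$ are expressible, and the topology of $V$ is the order topology. In particular $V$ is Hausdorff.
\end{enumerate}
\end{lemma}

We refer to the operation in item 1 as \emph{cutting} an event of degree $v$ out of $B$. By Lemma~\ref{le:types}, it leaves the degrees of all earlier events unchanged.

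\begin{proof}
\leavevmode
\begin{enumerate}
\item Let $t$ be the type of a pair $(B',A')$ with $A'\subseteq B'$ and with degrees $\nu_M(B)$ and $v$. Item 5 of Lemma~\ref{le:types} gives an $L$ with $\tp_L(B,X_j)=t$. Then $X_j\setminus B$ is null, and we take $A\coloneqq X_j\cap B$.
\item Reflexivity and the claims on $\bot$ and $\top$ are clear, and A3 gives comparability. Let $u\preceq v\preceq w$. Cutting twice, we obtain events $A\subseteq B\subseteq C$ with degrees $u,v,w$ under one atom. So $u\preceq w$. If moreover $u=w$, then $C\setminus A$ is null by A2. Hence $B\setminus A$ is null and $u=v$.
\item Let $N\in\At_j$ correspond to $w$. By item 3 of Lemma~\ref{le:atoms} and the proof of Lemma~\ref{le:transl}, the set $\{v:v\preceq w\}$ corresponds to $\At_i(\epsilon_i(N\cdot[X_i\leq X_j]))$. The set $\{v:w\preceq v\}$ is treated in the same way. So closed intervals are expressible, and the identity is continuous from $V$ to the order topology. As the first topology is compact and the second is Hausdorff, they coincide.\qedhere
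\end{enumerate}
\end{proof}

\begin{theorem}\label{th:scale}
An information algebra over logic that satisfies A1--A3 has exactly one probability scale $m$. Its range $H$ is $[0,1]$ or $H_q$ for some $q\geq1$, and $m:V\to H$ is an order isomorphism and a homeomorphism.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:order} and Theorem~\ref{th:add} there is a probability scale $m$. It is monotone by the definition of $\preceq$.

Let $w\neq\bot$, and take the number $n$ that Lemma~\ref{le:small} provides for $U=\{v:v\prec w\}$. Starting from $\Omega$, cut out disjoint events of degree $w$ as long as the degree of the remainder is at least $w$. This stops after fewer than $n$ steps. So, under some atom, $\Omega$ is the union of at most $n$ events of degree at most $w$, and $m(w)\geq1/n>0$.

If $v\prec w$ are the degrees of $A\subseteq B$, then $B\setminus A$ is not null. Hence $m(w)-m(v)$ is a positive element of $H\coloneqq m(V)$. Thus $m$ is strictly increasing, and $H$ contains $0$ and $1$ and is closed under non-negative differences.

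Let $h\coloneqq\inf(H\setminus\{0\})$. If $h>0$, distinct elements of $H$ differ by at least $h$, so $H$ is finite and $h\in H$. Repeated subtraction of $h$ shows that all elements of $H$ are multiples of $h$. In particular $h=1/q$, and subtraction from $1$ gives $H=H_q$. If $h=0$, repeated subtraction from $1$ shows that $H$ is dense in $[0,1]$. For $0<x<1$, the intervals $[v,w]$ with $m(v)<x<m(w)$ have the finite intersection property. By compactness they have a common point $u$, and $m(u)=x$ by density. So $H=[0,1]$.

In both cases $H$ carries its order topology, so $m$ is a homeomorphism. If $m'$ is another probability scale, then $f\coloneqq m'\circ m^{-1}$ is non-negative and satisfies $f(1)=1$ and $f(b)=f(a)+f(b-a)$ for $a\leq b$ in $H$. Hence $f$ is the identity.
\end{proof}

Every $M\in\At_S$ thus determines a linear prevision
\[
P_M\coloneqq m\circ\nu_M\in\PP^H_S.
\]
The map $M\mapsto P_M$ is continuous, and $P_M(A)=1$ if and only if $[A]\leq M$. By Lemma~\ref{le:types}, extraction becomes marginalisation: $P_{\epsilon_S(L)}=P_L|_S$. The next result shows that the algebra places no further restriction on the probabilities that occur.

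\begin{theorem}\label{th:lift}
Assume A1--A3. Let $S\subseteq T$, $M\in\At_S$ and $P\in\PP^H_T$ with $P|_S=P_M$. Then there is an $L\in\At_T(M)$ with $P_L=P$. In particular, $L\mapsto P_L$ maps $\At_T$ onto $\PP^H_T$.
\end{theorem}

\begin{proof}
The sets $\{L\in\At_T(M):P_L(A)=P(A)\}$, for $A\in\ev_T$, are closed in the compact space $\At_T$. So it suffices to match $P$ on a finite partition $(A_k)$ in $\ev_T$.

Let $C$ be a cell of the partition generated by the events $\sigma_S(A_k)$. For those $k$ for which $A_k$ meets $C$, the numbers $P(A_k\cap C)$ belong to $H$ and add up to $P_M(C)$. By repeated cutting we divide $C$ into events $B_{C,k}$ with these probabilities, taking the remainder as the last one. Do this for all cells, with a set $J$ of new variables disjoint from $T$, and put $B_k\coloneqq\bigcup_CB_{C,k}$. We obtain an $N\in\At_{S\cup J}$ above $M$ and a partition $(B_k)$ in $\ev_{S\cup J}$ such that
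\[
P_N(B_k)=P(A_k),\qquad B_k\subseteq\sigma_S(A_k)=\sigma_{S\cup J}(A_k).
\]
The event $E\coloneqq\bigcup_k(A_k\cap B_k)$ therefore satisfies $\sigma_{S\cup J}(E)=\Omega$. Hence $\epsilon_{S\cup J}(N\cdot[E])=N$, and some $L'\in\At_{T\cup J}$ lies above $N\cdot[E]$. The events $A_k$ and $B_k$ coincide on $E$, so $P_{L'}(A_k)=P(A_k)$. Take $L\coloneqq\epsilon_T(L')$. The last claim is the case $S=\emptyset$.
\end{proof}

\section{The Classification}\label{sec:class}

It remains to find out which sets of probabilities are pieces of information. There are very few possibilities, because auxiliary variables allow one to pass from bounds on single events to general constraints.

\begin{proposition}\label{pr:sub}
Let $\mathcal{K}\subseteq\Theta(H)$ be closed under extraction and under intersections of families with a common support. Suppose that $\mathcal{K}$ contains all sets $\{P:a\leq P(A)\leq b\}$ with $A\in\ev$ and $a,b\in H$.
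\begin{enumerate}
\item If $H=[0,1]$, then $\mathcal{K}=\LP$ or $\mathcal{K}=\Theta$.
\item If $H=H_q$, then $\mathcal{K}=\Theta_q$.
\end{enumerate}
\end{proposition}

\begin{proof}
Call a condition on $P$ \emph{available} if it defines a member of $\mathcal{K}$. Given finitely many available conditions, the condition that $P|_S$ has an extension satisfying all of them is again available.

\emph{Item 1, equalities.} Let $A,B\in\ev_S$ be disjoint, let $j$ be fresh, and put $C\coloneqq X_j\setminus(A\cup B)$. The conditions $P(A\cup C)=1/2$ and $P(B\cup C)=1/2$ imply $P(A)=P(B)$. Conversely, if $P(A)=P(B)$, they hold in the extension of $P|_S$ in which $X_j$ is an independent fair coin. So $P(A)=P(B)$ is available.

\emph{Item 1, convex sets.} Let $f$ be a gamble on $\Omega_S$ with values in $H_{2^r}$. Let $Y\in\{0,\ldots,2^r-1\}$ be the number coded by $r$ fresh variables. Require that, for each level set $F$ of $f$, the events $F\cap\{Y=y\}$ all have the same probability. Every $P|_S$ has such an extension, and in any of them $P(Y<2^rf)=P(f)$. So $P(f)\geq c$ is available for each real $c$. For an arbitrary gamble with $0\leq f\leq1$, the condition $P(f)\geq c$ is the conjunction over $r$ of the conditions $P(2^{-r}\lceil2^rf\rceil)\geq c$. After rescaling, all closed half-spaces are available. By the separation theorem, $\LP\subseteq\mathcal{K}$.

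\emph{Item 1, other sets.} Suppose that some $K\in\mathcal{K}$, with support $S$, is not convex. Since $K|_S$ is closed, it contains two points $P_0\neq P_1$ and no other point of the segment between them. Intersection with this segment shows that $P|_S\in\{P_0,P_1\}$ is available. Choose $A\in\ev_S$ with $P_0(A)\neq P_1(A)$. For $j\in\NN\setminus S$, add the linear condition
\[
P(A)=P_0(A)+\bigl(P_1(A)-P_0(A)\bigr)P(X_j)
\]
and extract to $j$. This shows that $P(X_j)\in\{0,1\}$ is available.

Now let $f_1,\ldots,f_r$ be gambles on some $\Omega_T$ with $|f_l|\leq1$, and let $j_1,\ldots,j_r$ be fresh for $S\cup T$. The conditions
\[
P(X_{j_l})\in\{0,1\}\ \text{ and }\ P(f_l)\geq P(X_{j_l})-1\quad(l=1,\ldots,r),\qquad\sum_lP(X_{j_l})\geq1
\]
hold in some extension of $P|_T$ if and only if $P(f_l)\geq0$ for some $l$. So finite unions of closed half-spaces are available. The complement of a basic open set is such a union, and therefore $\mathcal{K}=\Theta$.

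\emph{Item 2.} Every closed subset of $\PP^H_S$ is an intersection of sets of the form
\begin{equation}\label{eq:urn}
\{P:(P(A_1),\ldots,P(A_n))\in Z\},
\end{equation}
where $(A_k)$ is a partition in $\ev_S$ and $Z\subseteq H_q^n$. Use disjoint blocks of fresh variables to code quantities $W\in\{1,\ldots,q\}$ and $Y_1,\ldots,Y_q\in\{1,\ldots,n\}$, each of which can take all its values. Here $W$ stands for the ball that is drawn, and $Y_b$ for the cell containing ball $b$. Let $E$ be the event that $A_{Y_W}$ occurs and that the vector of relative frequencies of $(Y_1,\ldots,Y_q)$ lies in $Z$. Impose, for all $b\neq b'$ and all $c$ and $k$, the available conditions
\[
P(E)=1,\qquad P(W=b)=\tfrac1q,\qquad P\bigl(\{W=b,Y_c=k\}\cup\{W=b',Y_c\neq k\}\bigr)=\tfrac1q.
\]
They imply that $P(W=b,Y_c=k)$ does not depend on $b$. This number is $0$ or $1/q$. So each $Y_c$ equals a constant $y_c$ with probability one. Then $P(A_k)$ is the relative frequency of $k$ in $(y_1,\ldots,y_q)$, and $P$ lies in the set~\eqref{eq:urn}.

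Conversely, let $P\in\PP^H_S$ lie in that set. It is an average of $q$ probabilities $Q_1,\ldots,Q_q$ with values in $\{0,1\}$, as one sees by conditioning on the cells of a partition into as many events of positive probability as possible. Define $y_b$ by $Q_b(A_{y_b})=1$. Extend $Q_b$ by fixing the fresh variables so that $W=b$ and $Y_c=y_c$ for all $c$. The average of these extensions satisfies all the conditions. So the condition in~\eqref{eq:urn} is available.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $\Psi$ be an information algebra over logic.
\begin{enumerate}
\item If $\Psi$ satisfies A1--A3, then one of $\LP$, $\Theta$, $\Theta_1,\Theta_2,\ldots$ embeds into $\Psi$, with an image that contains $\Psi_j$ for all $j\in\NN$.
\item $\Psi$ satisfies A1--A4 if and only if it is isomorphic to one of these algebras.
\item No two of these algebras are isomorphic.
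\end{enumerate}
\end{theorem}

\begin{proof}
\leavevmode
\begin{enumerate}
\item Let $H$ be as in Theorem~\ref{th:scale}. Say that $\phi\in\Psi_T$ \emph{represents} $K\in\Theta(H)$ \emph{at} $T$ if $T$ is a support of $K$ and
\[
\At_T(\phi)=\{L\in\At_T:P_L\in K|_T\}.
\]
By item 2 of Lemma~\ref{le:atoms}, $\phi$ then represents $K$ at every larger set. So, by L1, $K$ has at most one representative $\iota(K)$. Let $\mathcal{K}$ be the family of those $K$ that have one.

Suppose that $\phi$ represents $K$ at $T$, and let $S\subseteq T$. Item 3 of Lemma~\ref{le:atoms} and Theorem~\ref{th:lift} give
\[
\At_S(\epsilon_S(\phi))=\{\epsilon_S(L):P_L\in K|_T\}=\{M\in\At_S:P_M\in K|_S\}.
\]
So $\epsilon_S(\phi)$ represents $\epsilon_S(K)$ at $S$. Thus $\mathcal{K}$ is closed under extraction, $\iota$ preserves extraction, and a member of $\mathcal{K}$ is represented at each of its supports. An intersection of members with a common support is represented by the supremum of their representatives. In particular $\iota$ preserves combination. It is injective because $L\mapsto P_L$ is onto, and it sends $\{P:P(A)=1\}$ to $[A]$. So $\iota$ is an embedding.

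By item 3 of Lemma~\ref{le:order} and Eq.~\eqref{eq:pull}, the sets $\{P:a\leq P(A)\leq b\}$ belong to $\mathcal{K}$. Proposition~\ref{pr:sub} shows that $\mathcal{K}$ is one of the listed algebras.

Suppose finally that $M\mapsto P_M$ is injective on $\At_S$, and let $\phi\in\Psi_S$. The image of the compact set $\At_S(\phi)$ is closed in $\PP^H_S$, and its inverse image is $\At_S(\phi)$. So $\phi$ lies in the range of $\iota$. By item 3 of Lemma~\ref{le:types}, this applies to $S=\{j\}$.

\item Under A4, the map $M\mapsto P_M$ is injective for every $S$, so $\iota$ is onto. The converse is Theorem~\ref{th:models}.

\item The algebra $\Theta_q$ has $q+1$ degrees, whereas $\LP$ and $\Theta$ have infinitely many. In $\Theta$ and $\Theta_q$, the elements with a given support are closed under finite unions and so form a distributive lattice. In $\LP$, the elements with support $\{j\}$ correspond to the closed subintervals of $[0,1]$, and the intervals $\{0\}$, $\{1/2\}$, $\{1\}$ violate distributivity.\qedhere
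\end{enumerate}
\end{proof}

Coherent lower previsions can be singled out from the list in several ways.

\begin{corollary}
Let $\Psi$ be an information algebra over logic that satisfies A1--A3.
\begin{enumerate}
\item If $\Psi$ has infinitely many degrees, then $\LP$ embeds into $\Psi$.
\item If A4 holds and some lattice $\Psi_S$ is not distributive, then $\Psi$ is isomorphic to $\LP$.
\item If A4 holds and any three pairwise consistent pieces of information about a single binary variable are jointly consistent, then $\Psi$ is isomorphic to $\Theta_1$ or to $\LP$.
\end{enumerate}
\end{corollary}

\begin{proof}
Items 1 and 2 follow from Theorem~\ref{th:main} and its proof, since $\LP\subseteq\Theta$. For item 3, take three different degrees in $\Theta$, or in $\Theta_q$ with $q\geq2$. The three sets consisting of two of them are pairwise consistent, and their combination is $0$.
\end{proof}

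\section{Independence of the Conditions}\label{sec:indep}

For each of A1--A4 we give an information algebra over logic that violates it and satisfies the other three. We take $I=\NN$, so that all the spaces $\Omega_S$ are finite.

The examples share one construction. Suppose that every non-empty finite set $Y$ has a set of \emph{states}, with a single state if $Y$ is a singleton. Suppose that every state has a non-empty \emph{carrier} in $Y$, and that states can be pushed forward along maps, compatibly with identities and composition. We require the following.
\begin{enumerate}
\item The push-forward of a state along $f$ depends only on the restriction of $f$ to the carrier, and its carrier is the image of that carrier.
\item States on $\Omega_S$ and $\Omega_T$ with the same marginal on $\Omega_{S\cap T}$ are marginals of one state on $\Omega_{S\cup T}$.
\end{enumerate}
Let $\Psi_S$ consist of all sets of states on $\Omega_S$, each set being identified with its inverse images under marginalisation. Combination is intersection, extraction is marginalisation, and $[A]$ is the set of states whose carrier lies in $A$. The proof of Theorem~\ref{th:models} shows that this is an information algebra over logic: requirement 1 gives L2 and L3, and requirement 2 replaces Lemma~\ref{le:glue}. Its atoms are the single states, and its degrees are the states on $\{0,1\}$.

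\begin{example}[Without A1]\label{ex:capacity}
A state with carrier $C$ is a function $\kappa$ from the subsets of $Y$ to $[0,1]$ that is strictly increasing on the subsets of $C$ and satisfies
\[
\kappa(\emptyset)=0,\qquad\kappa(A)=\kappa(A\cap C),\qquad\kappa(A^c)=1-\kappa(A).
\]
Its push-forward is $\kappa\circ f^{-1}$, and requirement 1 is clear.

For requirement 2, let the two states have carriers $C_1$ and $C_2$, and let $C\subseteq\Omega_{S\cup T}$ consist of the points that project into both. Regard subsets of $C_1$ and of $C_2$ as subsets of $C$. If a set of one kind is contained in a set of the other kind, then a set depending only on the variables in $S\cap T$ lies between them. So the two states together define a strictly increasing function on a family of subsets of $C$ that includes $\emptyset$ and $C$. Extend it, one subset at a time, to a strictly increasing function $\kappa$ on all subsets. Then $A\mapsto\frac12(\kappa(A)+1-\kappa(C\setminus A))$ gives the required state.

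The degrees are the numbers in $[0,1]$. A2 and A4 hold by definition, and A3 holds because all probabilities are states. But there is no probability scale. The uniform probability on four points would force $m(1/4)=1/4$. The state on three points that gives each singleton the value $1/4$ would force $m(1/4)=1/3$. By Theorem~\ref{th:scale}, A1 fails.
\end{example}

In the remaining examples every $\Psi_S$ is finite, so A1 holds.

\begin{example}[Without A2]
A state is a non-empty subset of $Y$ and is its own carrier. Push-forward is the direct image, and states are glued by the relational join. There are three degrees: impossible, contingent and certain. A3 and A4 hold. A2 fails because, on a carrier with three points, a singleton and a pair containing it are both contingent.
\end{example}

\begin{example}[Without A3]
A state is an ordered pair of points of $Y$, carried by its entries. Push-forward and gluing are componentwise. A2 and A4 hold, but the degrees $(0,1)$ and $(1,0)$ are not comparable.
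\end{example}

\begin{example}[Without A4]
A state is a triple of points of $Y$ up to cyclic rotation, carried by its entries. To glue two states, rotate them so that their marginals agree componentwise. A degree is given by the number of entries equal to $1$, so A2 and A3 hold. For distinct $a,b,c$, the states $(a,b,c)$ and $(a,c,b)$ are different, yet they give the same degree to every event.
\end{example}

\section{Outlook}

Among information algebras over logic, four qualitative conditions determine the numerical calculus of imprecise probabilities, up to the alternatives listed in Theorem~\ref{th:main}. The extraction axioms, which were introduced to justify local computation, thus also have a foundational role. They allow atoms to be glued, and together with A1--A3 this yields additivity.

Several questions remain. Our characterisation concerns lower previsions, or equivalently strictly desirable sets of gambles. It does not cover the larger algebra of all coherent sets of gambles, whose atoms also carry information about events of probability zero. A characterisation of that algebra would need conditions that tolerate infinitesimal degrees. We also do not know whether the Hausdorff hypothesis can be removed from Theorem~\ref{th:add}, or what remains true when only finitely many variables are at hand.

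Finally, we have not treated conditioning. Since the probability scale is unique, the generalised Bayes rule of $\LP$ is determined by combination, extraction and the embedded set algebra. It would be interesting to describe this rule, and the notions of independence based on it, directly in these terms.

\begin{thebibliography}{}

\bibitem[Arnborg \& Sj\"odin(2001)]{AS01}
{\sc Arnborg, S., \& Sj\"odin, G.} 2001.
\newblock On the foundations of Bayesianism.
\newblock {\em AIP Conference Proceedings}, {\bf 568}, 61--71.

\bibitem[Casanova et~al.(2022)]{CKZ22}
{\sc Casanova, A., Kohlas, J., \& Zaffalon, M.} 2022.
\newblock Information algebras in the theory of imprecise probabilities.
\newblock {\em International Journal of Approximate Reasoning}, {\bf 142}, 383--416. Section numbers refer to arXiv:2102.13368.

\bibitem[Cox(1946)]{cox46}
{\sc Cox, R.~T.} 1946.
\newblock Probability, frequency and reasonable expectation.
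\newblock {\em American Journal of Physics}, {\bf 14}, 1--13.

\bibitem[De~Finetti(1937)]{finetti37}
{\sc De~Finetti, B.} 1937.
\newblock La pr\'evision: ses lois logiques, ses sources subjectives.
\newblock {\em Annales de l'Institut Henri Poincar\'e}, {\bf 7}, 1--68.

\bibitem[Frink(1937)]{frink37}
{\sc Frink, A.~H.} 1937.
\newblock Distance functions and the metrization problem.
\newblock {\em Bulletin of the American Mathematical Society}, {\bf 43}, 133--142.

\bibitem[Hajian \& Ito(1969)]{HI69}
{\sc Hajian, A., \& Ito, Y.} 1969.
\newblock Weakly wandering sets and invariant measures for a group of transformations.
\newblock {\em Journal of Mathematics and Mechanics}, {\bf 18}, 1203--1216.

\bibitem[Hardy(2002)]{hardy02}
{\sc Hardy, M.} 2002.
\newblock Scaled Boolean algebras.
\newblock {\em Advances in Applied Mathematics}, {\bf 29}, 471--503.

\bibitem[Henkin et~al.(1971)]{HMT71}
{\sc Henkin, L., Monk, J.~D., \& Tarski, A.} 1971.
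\newblock {\em Cylindric Algebras, Part I}.
\newblock North-Holland.

\bibitem[Hodges(1993)]{hodges93}
{\sc Hodges, W.} 1993.
\newblock {\em Model Theory}.
\newblock Cambridge University Press.

\bibitem[Kalton \& Roberts(1983)]{KR83}
{\sc Kalton, N.~J., \& Roberts, J.~W.} 1983.
\newblock Uniformly exhaustive submeasures and nearly additive set functions.
\newblock {\em Transactions of the American Mathematical Society}, {\bf 278}, 803--816.

\bibitem[Kohlas(2003)]{kohlas03}
{\sc Kohlas, J.} 2003.
\newblock {\em Information Algebras: Generic Structures for Inference}.
\newblock Springer-Verlag.

\bibitem[Kohlas et~al.(2021)]{KCZ21}
{\sc Kohlas, J., Casanova, A., \& Zaffalon, M.} 2021.
\newblock {\em Algebras of sets and coherent sets of gambles}.
\newblock arXiv:2105.12986.

\bibitem[Ryll-Nardzewski(1967)]{RN67}
{\sc Ryll-Nardzewski, C.} 1967.
\newblock On fixed points of semigroups of endomorphisms of linear spaces.
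\newblock {\em Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, {\bf 2}(1), 55--61.

\bibitem[Savage(1954)]{savage54}
{\sc Savage, L.~J.} 1954.
\newblock {\em The Foundations of Statistics}.
\newblock John Wiley \& Sons.

\bibitem[Seidenfeld et~al.(2010)]{SSK10}
{\sc Seidenfeld, T., Schervish, M.~J., \& Kadane, J.~B.} 2010.
\newblock Coherent choice functions under uncertainty.
\newblock {\em Synthese}, {\bf 172}, 157--176.

\bibitem[Surace(2026)]{surace26}
{\sc Surace, J.} 2026.
\newblock {\em Reconstruction of finite quasi-probability and probability from principles: the role of syntactic locality}.
\newblock arXiv:2602.12334.

\bibitem[Talagrand(2008)]{talagrand08}
{\sc Talagrand, M.} 2008.
\newblock Maharam's problem.
\newblock {\em Annals of Mathematics}, {\bf 168}, 981--1009.

\bibitem[Van~Horn(2017)]{vanhorn17}
{\sc Van~Horn, K.~S.} 2017.
\newblock From propositional logic to plausible reasoning: a uniqueness theorem.
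\newblock {\em International Journal of Approximate Reasoning}, {\bf 88}, 309--332.

\bibitem[Vladimirov(2002)]{vladimirov02}
{\sc Vladimirov, D.~A.} 2002.
\newblock {\em Boolean Algebras in Analysis}.
\newblock Kluwer.

\bibitem[Walley(1991)]{walley91}
{\sc Walley, P.} 1991.
\newblock {\em Statistical Reasoning with Imprecise Probabilities}.
\newblock Chapman and Hall.

\end{thebibliography}

\end{document}
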